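# On the Complexity of Teaching a Random Rule to Linear Behavior Cloning Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to teach a randomly perturbed linear policy, exactly, to all consistent linear Behavior Cloning learners. In general, perturbing the target does not help. We show that it does when one feature is a freely varying integer, such as a price or a position on a long board. For arbitrary integer values of the other $d$ features, a perturbation of unit size leaves a policy that needs more than $t$ demonstrations with probability $O(d^3/t)$. The bound does not depend on the number of states, the number of actions or the size of the features. Geometrically, in every arrangement of hyperplanes $\{v\cdot\beta\in\mathbb Z\}$ with integer normals, most of the volume lies in cells with $O(d^3)$ facets. The noise level is optimal up to a constant, the power of $t$ cannot be improved uniformly in $d$, and $\Omega(d^{3/2}/\log d)$ demonstrations can be necessary.

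## 1 Motivation

Bharti, Wright, Singla and Zhu [3] characterized the smallest dataset that teaches a policy to every consistent linear Behavior Cloning (BC) learner: it must cover the extreme rays of a cone of feature differences. Its size, the Teaching Dimension (TD), can be linear in the number of states with only three features. Yet their game "Pick the Right Diamond" has exponentially many states and is taught with two boards.

That game has only two features, and a pointed planar cone has at most two extreme rays. To see whether anything else makes it easy, we give the diamonds more attributes.

**Example 1 (Pick the Right Diamond from any catalog).** *A catalog is a finite set $X\subset\mathbb Z^d$ with at least two elements, each listing the attributes of a type of diamond. A state is a board $(x_1,\dots,x_n)\in X^n$, where $n\ge2$. Picking slot $a$ has features $(a,x_a)$. The rule $\alpha\in\mathbb R^d$ picks the slot maximizing $a+\alpha\cdot x_a$. The game in [3] has $d=1$, with an empty slot playing the role of the item $0$.*

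Already for $d=2$, some catalogs and rules need arbitrarily many boards (Section 4.1). This leads to our question:

*Can a catalog be hard to teach for most rules, or only for exceptional ones?*

On long boards, only exceptional rules are hard. Our contributions are as follows.

1. We identify a property of the game, called *sliding*, which also holds in any environment whose actions carry freely varying integer prices (Definition 1).
2. We prove the tail bound $\Pr(TD>t)\le 2200\,d^3/t$ for every sliding instance (Theorem 5). For the diamond game, an optimal teaching set can be computed in time polynomial in the catalog size and the board length.
3. We deduce a bound on the cells of periodic hyperplane arrangements and an extension to real attributes (Corollaries 7 and 8).
4. We construct environments showing that the hypotheses are needed and that the optimal power of $d$ is at least $3/2$ (Section 4).

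## 2 Problem Formulation

An instance has states $\mathcal S$, a finite action set $\mathcal A$, and features
$$\phi(s,a)=(c(s,a),\,x(s,a))\in\mathbb Z\times\mathbb Z^d .$$
We call $c$ the *counter* and $x$ the *attributes*. Let $V$ be the set of nonzero differences $x(s,a)-x(s,b)$, so that $V=-V$. We assume that $V$ is finite and nonempty. The policy must be learned in every state, so transitions and rewards play no role. We write $|\cdot|$ for the Euclidean norm of a vector.

### 2.1 The Learner Family

A weight $w\in\mathbb R^{d+1}$ selects the actions maximizing $w\cdot\phi(s,a)$. Given demonstrations $D\subseteq\mathcal S\times\mathcal A$, a consistent learner may output any weight in the version space
$$\mathcal V(D)=\{w: w\cdot(\phi(s,a)-\phi(s,b))>0\ \text{ for all }(s,a)\in D,\ b\ne a\}.$$

### 2.2 The Teacher

The target $\pi_\alpha$ is the policy with weight $(1,\alpha)$, assumed to have a unique best action in each state. A set $D$ of its demonstrations is a *teaching set* if every $w\in\mathcal V(D)$ induces exactly $\pi_\alpha$. The least size of a teaching set is $TD(\alpha)$. This is the Teaching Dimension of the whole consistent family [3, Lemma 1].

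Define
$$\Psi_\alpha=\{\phi(s,\pi_\alpha(s))-\phi(s,b): s\in\mathcal S,\ b\neq\pi_\alpha(s)\},$$
$$Z(\alpha)=\{\beta\in\mathbb R^d: k+v\cdot\beta>0\ \text{ for all }(k,v)\in\Psi_\alpha\}.$$
The *cell* $Z(\alpha)$ consists of the rules with the same policy as $\alpha$. Only the smallest $k$ matters for each $v$, so the cell is an open polyhedron. We write $f(\alpha)$ for its number of facets, and note that $f(\alpha)\le|V|$.

**Definition 1 (Sliding).** *An instance slides at $\alpha$ if $\pi_\alpha$ has no ties and $(k_v,v)\in\Psi_\alpha$ for every $v\in V$, where $k_v$ is the least nonzero integer with $k_v+v\cdot\alpha>0$.*

Thus the teacher can move the counter until a given comparison is about to flip. We do not require a counter difference of zero, since two diamonds cannot share a slot.

**Example 2 (Prices).** *Take any finite environment with integer features $x(s,a)$ that are distinct within each state. Add a price vector $p\in\mathbb Z^{\mathcal A}$ to the state, and use the features $(-p_a,x(s,a))$. Any two actions can be compared at any price difference by making the others expensive. Hence the instance slides whenever no $v\cdot\alpha$ with $v\in V$ is an integer. For bounded $\alpha$, a finite range of prices suffices.*

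**The random target.** An adversary fixes the instance and a nominal rule $\alpha_0\in\mathbb R^d$. The target $\alpha$ is then drawn uniformly from $\alpha_0+[-1,1]^d$. The value of each attribute therefore moves by at most one slot or one unit of price. The teacher sees $\alpha$ and must teach $\pi_\alpha$ exactly.

## 3 Teaching Algorithm and Analysis

We first reduce teaching to counting facets, and then show that few hyperplanes come near the cell. The proofs are in the Appendix.

### 3.1 Teaching as Counting Facets

**Lemma 1.** *If the instance slides at $\alpha$, then $TD(\alpha)\le f(\alpha)$.*

**Lemma 2.** *Suppose $\pi_\alpha$ has no ties.*

1. *In the diamond game,*
$$\Psi_\alpha=\{(k,v): 0<|k|<n,\ v\in X-X,\ k+v\cdot\alpha>0\}.$$
*In particular, the game slides at $\alpha$ if $n>1+\max_{v\in V}|v\cdot\alpha|$.*
2. *In the diamond game, and in every instance with two actions, $TD(\alpha)\ge f(\alpha)$.*

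These lemmas give an optimal teacher for a sliding diamond game.

**Stage 1: Finding the facets.** List the at most $|X|^2$ inequalities $k_v+v\cdot\beta>0$. Remove redundant ones by linear programming, as in the algorithm TIE of [3].

**Stage 2: Building the boards.** For each remaining inequality, demonstrate the board constructed in the proof of Lemma 2.

The teacher neither enumerates the $|X|^n$ states nor solves a set cover problem.

### 3.2 Locating the Cell of a Random Rule

Choose a primitive integer vector $u_i$ on each line spanned by an element of $V$, for $i=1,\dots,m$. Put
$$\Lambda_i=\bigcup_{c>0:\ cu_i\in V}\tfrac1c\mathbb Z,\qquad \Lambda_i^\circ=\Lambda_i\setminus2\mathbb Z .$$
Every facet of $Z(\alpha)$ lies on a hyperplane $u_i\cdot\beta=q$ with $q\in\Lambda_i$. Sliding ensures that no such hyperplane with $q\ne0$ crosses the cell. We remove all even integers, rather than just zero, to keep $\Lambda_i^\circ$ periodic.

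Let $\rho_i$ be the distance from $u_i\cdot\alpha$ to $\Lambda_i^\circ$. Let $\varepsilon_i=+1$ if the nearest point of $\Lambda_i^\circ$ lies above $u_i\cdot\alpha$, and $\varepsilon_i=-1$ otherwise. Let $\rho_i'$ be the distance from $u_i\cdot\alpha$ to $\Lambda_i$, and let $F_i(\tau)=\Pr(\rho_i\le\tau)$.

**Lemma 3 (Pairwise Independence).**

1. *The triples $(\rho_i,\varepsilon_i,\rho_i')$ are pairwise independent.*
2. *The sign $\varepsilon_i$ is uniform and independent of $\rho_i$.*
3. *$F_i$ is concave and Lipschitz, with $F_i(0)=0$ and $F_i=1$ on $[1,\infty)$.*
4. *$\Pr(\rho_i'\le\tau)\le2F_i(\tau)$.*

Mutual independence fails badly. Only $d$ random numbers determine all $m$ triples, and the differences among any three diamonds already sum to zero.

The vectors $u_i$ may also be very unevenly distributed. The next lemma provides coordinates in which the hyperplanes near $\alpha$ are balanced in expectation.

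**Lemma 4 (Balancing).** *Let $u_1,\dots,u_m\in\mathbb R^d$ be nonzero, let the $F_i$ satisfy Lemma 3(3), and let $\lambda>0$. There is a subspace $W$, of dimension $r$, such that $I=\{i:u_i\in W\}$ omits at most $\lambda(d-r)$ indices. If $r\ge1$, there is also an invertible linear map $T:W\to W$ with*
$$\sum_{i\in I}p_i\,e_ie_i^\top=\lambda\,\mathrm{Id}_W,\qquad\text{where } e_i=\frac{Tu_i}{|Tu_i|},\quad p_i=F_i(|Tu_i|). \tag{1}$$

In the resulting coordinates, about $\lambda r$ directions have a hyperplane within unit distance of $\alpha$. When $\lambda$ is a large multiple of $d$, second moments show that these hyperplanes surround $\alpha$ and confine the cell to radius $8r$ along $W$. Only $O(\lambda r^2)$ directions have a hyperplane that close.

### 3.3 Theoretical Results

**Theorem 5 (Teaching a Random Rule).** *Fix any instance and any $\alpha_0$, and let $\alpha$ be uniform on $\alpha_0+[-1,1]^d$. For every $t>0$,*
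$$\Pr\big(\text{the instance slides at }\alpha\text{ and }f(\alpha)>t\big)\le\frac{2200\,d^3}{t}.$$
*The same bound holds with $TD(\alpha)$ in place of $f(\alpha)$.*

The priced environments of Example 2 slide almost surely. So does the diamond game on a long board, which answers our question.

**Corollary 6 (Every Catalog Is Easy for Most Rules).** *Fix a catalog $X\subset\mathbb Z^d$ and a nominal rule $\alpha_0$, and let $n>1+\max_{v\in V}(|v\cdot\alpha_0|+\|v\|_1)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, at most $2200\,d^3/\delta$ boards teach $\pi_\alpha$ to all consistent linear BC learners. Moreover, $\mathbb E\,TD(\alpha)\le2200\,d^3(1+2\ln|X|)$.*

The theorem also has a purely geometric form.

**Corollary 7 (Periodic Arrangements).** *Let $V\subset\mathbb Z^d\setminus\{0\}$ be finite. In the arrangement of the hyperplanes $v\cdot\beta=k$, with $v\in V$ and $k\in\mathbb Z$, the cells with more than $t$ facets occupy at most a fraction $2200\,d^3/t$ of the volume.*

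Integrality of the attributes serves only to fix the scale of the noise.

**Corollary 8 (Real Attributes).** *Fix a finite set $V\subset\mathbb R^d$ of nonzero attribute differences. For each $R$, take any instance with an integer counter and this set $V$, and let $\alpha$ be uniform on $[-R,R]^d$. Then*
$$\limsup_{R\to\infty}\ \Pr\big(\text{the instance slides at }\alpha\text{ and }TD(\alpha)>t\big)\le\frac{2200\,d^3}{t}.$$

## 4 Hard Environments

We examine the limits of Theorem 5 on three families of environments.

### 4.1 Diamonds on a Sphere

**Proposition 9.** *Let $X=-X\subset\mathbb Z^d\setminus\{0\}$ lie on a sphere centered at the origin, and let $n\ge2$. If $|x\cdot\alpha|<1/2$ for all $x\in X$, then the game slides at $\alpha$ and $TD(\alpha)=|X|$.*

**Exceptional rules exist.** The circle $x_1^2+x_2^2=5^j$ has $4(j+1)$ integer points. Hence the worst-case TD is unbounded for $d=2$, however long the board is.

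**The noise cannot be much smaller.** Let $X$ consist of the vectors in $\{-1,0,1\}^d$ with exactly $k$ nonzero entries. Every $\alpha$ with $\|\alpha\|_\infty<1/(2k)$ has $TD(\alpha)=2^k\binom dk$. Theorem 5 is therefore false for noise in $[-1/8,1/8]^d$, whatever its constant. No polynomial bound holds if the noise level tends to zero as $d$ grows.

**The power of $t$ is optimal uniformly in $d$.** Let $d\ge3$, and let $X$ consist of the nonzero points of $\{-B,\dots,B\}^d$ having the most frequent norm. Then $|X|\ge((2B+1)^d-1)/(dB^2)$, which has order $B^{d-2}$. For $\alpha_0=0$, Proposition 9 applies with probability at least $(2dB)^{-d}$. A tail bound $C(d)\,t^{-\gamma}$ thus requires $\gamma\le d/(d-2)$.

### 4.2 Short Boards

Without sliding, the perturbation may have no effect.

**Proposition 10.** *For every $m$, there is a diamond game with $d=3$, $n=2$ and $|X|=2m$, and a nominal rule $\alpha_0$, such that $TD(\alpha)\ge m$ for all $\alpha\in\alpha_0+[-1,1]^d$.*

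### 4.3 Nearly Orthogonal Goods

With two actions, the average TD over all realizable policies is $O(d)$ [9, 13]. A random weight favors large cells, and these can be harder to teach.

**Proposition 11.** *For all large $d$, there is an instance with two actions that slides almost surely and has $TD(\alpha)=\Omega(d^{3/2}/\log d)$ with probability $1-o(1)$.*

## 5 Related Work

Teaching Dimension was introduced by Goldman and Kearns [10]. The learner family, the cone characterization behind Lemma 1 and the diamond game come from [3].

The closest results on typical targets average uniformly over the cells of an arrangement. Cover [5], Fukuda et al. [9] and Kumar et al. [13] obtain $O(d)$ facets on average. Such averages do not control the cell of a random weight, since a few cells may carry nearly all the volume. Propositions 10 and 11 show that the two questions have different answers. Our model of an adversarial instance with a perturbed target follows the smoothed analysis of Spielman and Teng [15].

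In stochastic geometry, the cell containing a random point is called the zero cell. For an isotropic Poisson hyperplane process, Kabluchko [11] proved that its expected number of facets is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. This result suggested the exponent in Proposition 11. It concerns independent hyperplanes, whereas Corollary 7 allows arbitrary integer normals with arbitrary arithmetic dependencies. We know of no earlier bound in that generality depending only on $d$ and $t$.

For box-shaped $X$, Cobeli et al. [4] showed that the gaps between the points $x\cdot\alpha \bmod 1$ are generated additively by at most $2^d$ numbers. Balog, Granville and Solymosi [1] generalized this result. It yields a worst-case bound of $2^d$ for box catalogs with prices and generic $\alpha$. Our bound is polynomial for most rules and needs no structure in the catalog.

Two ideas in our proof have precedents. That stationarity forces Poisson-like second moments on nonparallel lines goes back to Davidson [6]; see also Kallenberg [12]. Lemma 4 is a variant of the radial isotropic position of Barthe [2] and Forster [8], with weights like those in Maronna's scatter estimators [14].

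## 6 Limitations & Future Work

We showed that one freely varying integer feature makes most linear rules teachable with polynomially many demonstrations. We did not determine the optimal power of $d$, which lies between $3/2$ and $3$, and we did not optimize constants. We also do not know whether the logarithm in Corollary 6 is needed.

The guarantee concerns the perturbed rule, and it requires a board long enough for position to offset differences in value. Rules that use position only to break ties, such as the one in the experiments of [3], fall outside this regime. It remains open which catalogs stay easy on short boards.

## 7 Appendix

### 7.1 Demonstrations and Facets

**Proof of Lemma 1.** Sliding and $V=-V$ imply that $v\cdot\beta$ is bounded on $Z(\alpha)$ for every $v\in V$. In particular, the cell has at least one facet. For each facet, choose a vector $(k,v)\in\Psi_\alpha$ defining it and a demonstration producing that vector. Let $D$ be the resulting dataset, and let $(w_0,w')\in\mathcal V(D)$.

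Suppose $w_0\le0$, and put $z=w'-w_0\alpha$. Every chosen $(k,v)$ satisfies
$$v\cdot z>-w_0(k+v\cdot\alpha)\ge0 .$$
The ray $\{\alpha+\tau z:\tau\ge0\}$ then lies in $Z(\alpha)$, and $v\cdot\beta$ is unbounded on it. This is a contradiction.

Hence $w_0>0$ and $w'/w_0\in Z(\alpha)$, so the weight induces $\pi_\alpha$. ∎

**Proof of Lemma 2.** (1) Every element of $\Psi_\alpha$ has the stated form. Conversely, let $v=x-y$ with $x,y\in X$, and let $0<|k|<n$ with $k+v\cdot\alpha>0$. Place $x$ and $y$ in slots $a$ and $b$, where $a-b=k$ and $\max(a,b)=n$. Fill the other slots with an item of least $\alpha$-value. Each filler scores less than slot $n$. Thus slot $a$ wins, and $(k,v)\in\Psi_\alpha$.

The same board would have a tie if $k+v\cdot\alpha=0$. So when $\pi_\alpha$ has no ties, all slots on every board have distinct scores. The sliding claim follows from $|k_v|\le\lfloor|v\cdot\alpha|\rfloor+1$.

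(2) If $D$ is a finite teaching set, then $\{\beta:(1,\beta)\in\mathcal V(D)\}=Z(\alpha)$. Each facet is therefore defined by an inequality from $D$. With two actions, a demonstration supplies only one inequality, and we are done.

On a diamond board, let $a$ be the winner, $b$ the runner-up and $c$ any other slot. Write $\ell_{ab}(\beta)$ for the score of $a$ minus the score of $b$ under the rule $\beta$. Then $\ell_{ac}=\ell_{ab}+\ell_{bc}$. By (1), both summands are nonnegative on the closure of $Z(\alpha)$. If $\ell_{ac}$ vanishes on a facet, then so does $\ell_{ab}$. Since $\ell_{ab}(\alpha)>0$, this function vanishes on at most one facet. Each board thus supplies at most one facet. ∎

### 7.2 Independence and Balancing

**Proof of Lemma 3.** Both $\Lambda_i$ and $\Lambda_i^\circ$ have period $2$, so the $i$th triple is a function of $\theta_i=u_i\cdot\alpha \bmod 2$. For $i\ne j$ and integers $(a,b)\ne(0,0)$, the vector $au_i+bu_j$ is integral and nonzero. Hence
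$$\mathbb E\exp\big(\pi\sqrt{-1}\,(au_i+bu_j)\cdot\alpha\big)=0 .$$
The same holds for nonzero multiples of a single $u_i$. Thus the $\theta_i$ are uniform and pairwise independent, proving (1).

The reflection $\theta_i\mapsto-\theta_i$ preserves $\rho_i$ and almost surely reverses $\varepsilon_i$. This proves (2).

For (3), we have $F_i(\tau)=\frac12\sum_\ell\min(\ell,2\tau)$. The sum is over the lengths $\ell\le2$ of the finitely many gaps of $\Lambda_i^\circ$ on the circle $\mathbb R/2\mathbb Z$.

Finally, (4) follows from $\Lambda_i=\Lambda_i^\circ\cup(\Lambda_i^\circ+1)$. ∎

**Proof of Lemma 4.** Among the subspaces maximizing
$$\#\{i:u_i\in W\}-\lambda\dim W,$$
choose $W$ of least dimension. Comparison with $\mathbb R^d$ gives $m-|I|\le\lambda(d-r)$. Assume from now on that $r\ge1$.

Let $L\subseteq W$ have dimension $j\ge1$. Comparison with $W\cap L^\perp$ shows that at least $n_j=\lfloor\lambda j\rfloor+1$ of the vectors $u_i$, $i\in I$, have nonzero projection on $L$. The $n_j$th largest length of these projections is a positive continuous function of $L$. By compactness of the Grassmannians, it is at least some $\eta>0$, for all $j$ and $L$. Put $\lambda'=\min_{1\le j\le r}n_j/j$, so that $\lambda'>\lambda$.

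For invertible $T:W\to W$, define
$$\Phi(T)=\sum_{i\in I}G_i(|Tu_i|)-\lambda\ln|\det T|,\qquad G_i(a)=\int_0^aF_i(\tau)\,\frac{d\tau}{\tau}.$$
The integral is finite because $F_i(\tau)=O(\tau)$. Also $G_i(a)\ge\ln_+a$, where $\ln_+a=\max(\ln a,0)$.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $T$. Taking $L$ to be the span of the first $j$ right singular vectors shows that $|Tu_i|\ge\eta\sigma_j$ for at least $\lambda'j$ indices. Therefore, for every $\tau>0$,
$$\#\{i\in I:|Tu_i|>\tau\}\ge\lambda'\,\#\{j:\eta\sigma_j>\tau\}.$$
Integrating against $d\tau/\tau$ over $(1,\infty)$ gives
$$\Phi(T)\ge\sum_{j=1}^r\big(\lambda'\ln_+(\eta\sigma_j)-\lambda\ln\sigma_j\big).$$
Each summand is bounded below, and tends to infinity as $\sigma_j$ tends to $0$ or to $\infty$. So $\Phi$ attains its minimum at some invertible $T$.

For any linear map $H$ on $W$, the derivative of $\Phi((\mathrm{Id}+\tau H)T)$ at $\tau=0$ vanishes. This says that
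$$\sum_{i\in I}p_i\,e_i^\top He_i=\lambda\operatorname{tr}H .$$
Since $H$ is arbitrary, (1) follows. ∎

### 7.3 The Main Theorem

**Proof of Theorem 5.** Apply Lemma 4 with $\lambda=t/(64d^2)$. The resulting $W$ and $T$ do not depend on $\alpha$. Each direction $u_i$ is normal to at most two facets. If $r=0$, then $f(\alpha)\le2\lambda d\le t$, so assume $r\ge1$. Taking traces in (1) gives $\sum_{i\in I}p_i=\lambda r$.

*Step 1: Four sums are concentrated.* For $i\in I$, let $\xi_i$ be the indicator of the event $\rho_i\le|Tu_i|$, so that $\mathbb E\xi_i=p_i$. Define
$$N=\sum_{i\in I}\xi_i,\qquad g=\sum_{i\in I}\xi_i\varepsilon_ie_i,\qquad Q=\sum_{i\in I}\xi_ie_ie_i^\top,$$
$$N'=\#\{i\in I:\rho_i'\le8r|Tu_i|\}.$$
By (1) and Lemma 3(2), we have $\mathbb EN=\lambda r$, $\mathbb Eg=0$ and $\mathbb EQ=\lambda\,\mathrm{Id}$. Pairwise independence makes all cross terms vanish in the variances. Hence each of
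$$\operatorname{Var}N,\qquad \mathbb E|g|^2,\qquad \mathbb E\|Q-\lambda\,\mathrm{Id}\|_F^2$$
is at most $\sum_ip_i=\lambda r$, where $\|\cdot\|_F$ is the Frobenius norm.

Lemma 3(4) and concavity give
$$\mathbb EN'\le2\sum_{i\in I}F_i(8r|Tu_i|)\le16r\sum_{i\in I}p_i=16\lambda r^2 .$$
Pairwise independence also gives $\operatorname{Var}N'\le\mathbb EN'$. By Chebyshev's inequality, the four conditions
$$N\le2\lambda r,\qquad |g|\le\frac\lambda4,\qquad \|Q-\lambda\,\mathrm{Id}\|_F\le\frac\lambda4,\qquad N'\le32\lambda r^2 \tag{2}$$
all hold, except with probability at most
$$\frac1{\lambda r}+\frac{16r}\lambda+\frac{16r}\lambda+\frac1{16\lambda r^2}\le\frac{34d}{\lambda}\le\frac{2200\,d^3}{t}.$$

Assume now that (2) holds and that the instance slides at $\alpha$. We also discard the null event that $u_i\cdot\alpha\in\Lambda_i$ for some $i$.

*Step 2: The cell is small.* Let $\beta$ lie in the closure of $Z(\alpha)$, and put $z=\beta-\alpha$. For $v\in V$ and a nonzero integer $j<v\cdot\alpha$, we have $k_v\le-j$, so $v\cdot\beta\ge j$. Applying this to both $v$ and $-v$ shows that no point of $\Lambda_i^\circ$ lies strictly between $u_i\cdot\alpha$ and $u_i\cdot\beta$. In particular,
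$$\varepsilon_i\,u_i\cdot z\le\rho_i. \tag{3}$$

Let $z_W$ be the orthogonal projection of $z$ on $W$, and put $y=(T^\top)^{-1}z_W$. For $i\in I$,
$$u_i\cdot z=|Tu_i|\,(e_i\cdot y). \tag{4}$$

We claim that $|y|\le8r$. Suppose $y\ne0$, and write $\hat y=y/|y|$ and $q_i=\varepsilon_i\,e_i\cdot\hat y\in[-1,1]$. If $\xi_i=1$, then (3) and (4) give $q_i\le1/|y|$. The function $q+q^2$ is nonpositive on $[-1,0]$ and at most $2q$ on $[0,1]$. Using (2), we obtain
$$\frac\lambda2\le g\cdot\hat y+\hat y^\top Q\hat y=\sum_{i\in I}\xi_i(q_i+q_i^2)\le\frac{2N}{|y|}\le\frac{4\lambda r}{|y|}.$$
This proves the claim.

*Step 3: Few directions reach the cell.* Suppose $u_i$, with $i\in I$, is normal to a facet, and take $\beta$ on that facet. Then $u_i\cdot\beta\in\Lambda_i$. By (4) and Step 2,
$$\rho_i'\le|u_i\cdot z|\le8r|Tu_i| .$$
So $i$ is counted by $N'$. Including the directions outside $W$, we conclude that
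$$f(\alpha)\le2N'+2\lambda(d-r)\le64\lambda r^2+2\lambda(d-r)\le64\lambda d^2=t .$$
Lemma 1 gives the statement for $TD(\alpha)$. ∎

**Proof of Corollary 6.** Ties have probability zero, so the game slides almost surely by Lemma 2. Theorem 5 gives the first claim. For the second, integrate $\min(1,2200d^3/t)$ over $0\le t\le|X|^2$, using $TD(\alpha)\le|V|\le|X|^2$. ∎

**Proof of Corollary 7.** Create a state for each $(k,v)\in\mathbb Z\times V$, with two actions whose features are $(k,v)$ and $0$. For almost every $\alpha$, this instance slides and $Z(\alpha)$ is the cell of the arrangement containing $\alpha$. The arrangement is $\mathbb Z^d$-periodic, so Theorem 5 bounds the fraction of volume. ∎

**Proof of Corollary 8.** Let $\theta_v$ be the fractional part of $v\cdot\alpha$. As $\alpha$ ranges over $\mathbb R^d$, the closure of the vectors $\theta=(\theta_v)_{v\in V}$ is a subtorus $\mathbb T$ of $(\mathbb R/\mathbb Z)^V$. By Weyl's criterion, the law of $\theta$ converges weakly to Haar measure on $\mathbb T$ as $R\to\infty$.

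With probability tending to one, every $v\cdot\alpha$ is a non-integer of absolute value greater than $1$. On this event, sliding implies
$$Z(\alpha)-\alpha=\{z:\theta_v+v\cdot z>0\ \text{ for all }v\in V\}.$$
The number of facets of this polyhedron is a semialgebraic function of $\theta$, so it is locally constant on $\mathbb T$ outside a Haar-null set. It therefore suffices to prove the tail bound under Haar measure.

Choose one $u_i\in V$ on each line spanned by an element of $V$. The inequalities with $v$ parallel to $u_i$ confine $u_i\cdot z$ to an interval around zero. Let $\varepsilon_i\rho_i$ be its nearer endpoint, with $\rho_i>0$, and set $\rho_i'=\rho_i$. We check the conclusions of Lemma 3.

- The character with integer coefficients $(j_v)$ has mean one if $\sum_vj_vv=0$, and mean zero otherwise. A sum supported on two distinct lines vanishes only if both partial sums vanish. This gives (1).
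- The symmetry $\theta\mapsto-\theta$ gives (2).
- Define $\Lambda_i$ as in Section 3.2. By equidistribution, $F_i(\tau)$ is the limiting proportion of a long interval that lies within distance $\tau$ of $\Lambda_i$. For intervals with endpoints in $\Lambda_i$, these proportions equal $\sum_\ell\min(\ell,2\tau)/\sum_\ell\ell$, where $\ell$ runs over the gap lengths. They are concave and, for long intervals, uniformly Lipschitz. They equal $1$ for $\tau\ge1$, since $\mathbb Z\subseteq\Lambda_i$. This gives (3), and (4) is immediate.

Inequality (3) of the proof of Theorem 5 holds by definition, and a point $z$ on a facet normal to $u_i$ has $|u_i\cdot z|\ge\rho_i'$. The three steps of that proof now apply unchanged. ∎

### 7.4 The Hard Environments

**Proof of Proposition 9.** All $v\in X-X$ satisfy $|v\cdot\alpha|<1$, so the rule always picks the last slot. By Lemma 2, the game slides and
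$$Z(\alpha)=\{\beta:v\cdot\beta<1\ \text{ for all }v\in X-X\}=\{\beta:2x\cdot\beta<1\ \text{ for all }x\in X\}.$$
The second equality holds because $X=-X$ and $x-y$ is the midpoint of $2x$ and $-2y$.

At $\beta=x/(2|x|^2)$, the inequality for $x$ is tight and all the others are strict. Hence $f(\alpha)=|X|$, and Lemmas 1 and 2 give $TD(\alpha)=|X|$. ∎

**Proof of Proposition 10.** Take
$$X=\{(0,0,3j),\ (j,j^2,3j+1):1\le j\le m\},\qquad\alpha_0=(0,0,M).$$
For $M$ large, every $\alpha\in\alpha_0+[-1,1]^3$ satisfies $v\cdot\alpha>1$ for all $v\in V$ with $v_3>0$. No $v\in V$ has $v_3=0$. By Lemma 2, the cell is defined by the inequalities $v\cdot\beta>1$ for $v_3>0$.

The differences with $v_3=1$ are $\psi_i=(i,i^2,1)$, and the other relevant differences have $v_3\ge2$. Fix $j$, and let
$$\beta=\big(-2j\eta,\ \eta,\ 1+\eta(j^2-\tfrac12)\big).$$
Then $\psi_i\cdot\beta=1+\eta((i-j)^2-\frac12)$. For small $\eta>0$, this point violates only the inequality for $\psi_j$. So $f(\alpha)\ge m$, and Lemma 2(2) applies. ∎

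**Proof of Proposition 11.** By Bertrand's postulate and padding with zeros, it suffices to treat $d=p^2$ for a large prime $p$. Put
$$m=\Big\lfloor\frac{p^3}{4096\ln p}\Big\rfloor,\qquad\mu=\frac2p,\qquad\delta=4\mu .$$
Following DeVore [7], let $h_1,\dots,h_m\in\{0,1\}^{\mathbb F_p^2}$ be the indicator vectors of the graphs of distinct polynomials of degree at most two. Two such graphs share at most two points. Hence the unit vectors $g_j=h_j/\sqrt p$ satisfy $|g_i\cdot g_j|\le\mu$ for $i\neq j$.

*Independent offsets.* Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and consider
$$P=\{z:0<U_j+g_j\cdot z<1\ \text{ for all }j\}.$$
Set $\zeta_j=1$ if $U_j<\delta$, $\zeta_j=-1$ if $U_j>1-\delta$, and $\zeta_j=0$ otherwise. For $z_0=\delta\sum_j\zeta_jg_j$, we have
$$U_i+g_i\cdot z_0=(U_i+\delta\zeta_i)+\delta S_i,\qquad S_i=\sum_{j\ne i}\zeta_j\,g_i\cdot g_j .$$
The first term lies in $[\delta,1-\delta]$. The summands of $S_i$ are independent, centered and bounded by $\mu$. Their total variance is at most $2\delta m\mu^2\le1/(64\ln p)$. For large $p$, Bernstein's inequality gives
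$$\Pr(|S_i|\ge\tfrac12)\le2\exp\Big(-\frac{1/8}{1/(64\ln p)+\mu/6}\Big)\le2p^{-4}.$$

Thus, with probability at least $1-2/p$, the point $z_0$ has slack greater than $\delta/2=2\mu$ in every inequality. Moving from $z_0$ along $\pm g_i$ reaches the corresponding boundary of the $i$th slab within distance $1$. This changes every other slack by at most $\mu$. Hence $P$ is nonempty and has $2m$ facets.

*Integer attributes.* For a large integer $R$, put
$$v_j=R^{m+1}h_j+R^j(1,0,\dots,0).$$
Use the instance from the proof of Corollary 7 for these vectors, with $\alpha_0=0$. For each fixed nonzero integer vector $(c_j)$, the first coordinate of $\sum_jc_jv_j$ is a nonzero polynomial in $R$. By Weyl's criterion, $(v_j\cdot\alpha\bmod1)_j$ converges in law to $(U_j)_j$ as $R\to\infty$. Also $v_j/(R^{m+1}\sqrt p)\to g_j$.

Being nonempty with all $2m$ inequalities irredundant is an open condition on the offsets and normals. For large $R$, the cell $Z(\alpha)$ therefore has $2m$ facets with probability at least $1-3/p$. By Lemma 2(2), on this event $TD(\alpha)\ge2m=\Omega(d^{3/2}/\log d)$. ∎
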